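# On the Sample Cost of Learning Gaussian Location Mixtures in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of $k$ unit-covariance Gaussians in $\mathbb R^d$ can be learned to total variation error $\varepsilon$ from $\widetilde O(kd/\varepsilon^2)$ samples if computation is unrestricted. We study the sample size needed when the running time must be polynomial in $k$, $d$ and $1/\varepsilon$ jointly. We give such an algorithm using $O\big((k^2d+\mathrm{poly}(k,\log(1/\varepsilon)))/\varepsilon^2\big)$ samples, with no assumption on the separation of the means, their norms, or the weights. We also reduce a planted detection problem to density estimation, and show that low-degree polynomials fail on it with $o\big(k^2d/(\varepsilon^2\log^2(k/\varepsilon))\big)$ samples. Under the corresponding hardness hypothesis, the polynomial-time sample complexity in high dimension is therefore $\widetilde\Theta(k^2d/\varepsilon^2)$ in total variation and $\widetilde\Theta(k^2d/\varepsilon^4)$ in Hellinger distance.

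**Contents.** 1 Introduction · 2 Preliminaries · 3 Main Results · 4 Discussion · A Additional Definitions and Facts · B Proof of Auxiliary Lemmas · C Proof of Main Results

## 1 Introduction

Gaussian location mixtures are a basic model for heterogeneous high-dimensional data. When their components overlap, the parameters may be impossible to recover from a sample of reasonable size, but the density can still be estimated. The statistical cost is known: $\Omega(kd/\varepsilon^2)$ samples are necessary for total variation error $\varepsilon$ [AJOS14], and $\widetilde O(kd/\varepsilon^2)$ suffice [ABH+20]. The estimator attaining this bound takes exponential time.

This leaves a natural question: *how many samples does a polynomial-time algorithm need?*

One line of work seeks sharp rates for fixed $k$. Building on spectral projection [VW04], Acharya et al. [AJOS14] use $\widetilde O(k^9d/\varepsilon^4)$ samples and time exponential in $k^2$. For bounded means and fixed $k$, Doss et al. [DWYZ23] prove that the minimax Hellinger rate is $\sqrt{d/n}$ and ask whether it is attainable in polynomial time. He and Cheng [HC26] show that it is, by recovering the parts of the moment tensors that involve exactly one direction missed by a preliminary subspace. Their result retains both restrictions, and their estimator ends with an exhaustive search.

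A second line of work seeks a good running time as $k$ grows. Quasi-polynomial algorithms appear in [DK20, GKL24]. Implicit moment tensors give polynomial time for separated mixtures [LL22] and for means in a ball of radius $O(\sqrt{\log k})$ [DK25]. Do and Dao [DD26] recently gave a density estimator that is polynomial jointly in $k$, and describe it as complementary to the rate-sharp estimator of [HC26]. To our knowledge, no previous algorithm combines time polynomial in $k$, unrestricted means, and a sample size nearly proportional to $d/\varepsilon^2$.

We obtain all three and identify the factor of $k$ that efficiency appears to cost. Our contributions are the following.

- **Approximating every component in a small linear space.** Given rough locations of the means, Proposition 2 learns a space of dimension $\mathrm{poly}(k,\log(1/\varepsilon))$ that approximates each weighted component at the parametric rate. Lemma 3 gives an $L^1$-stable projection onto it.
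- **A nearly parametric rate in fully polynomial time.** Proposition 4 finds the rough locations, including those of components with weight below $\varepsilon$. Theorem 5 then learns any location mixture with leading sample cost $O(k^2d/\varepsilon^2)$.
- **Evidence that $k^2$ is necessary.** Theorem 6 matches this leading term up to a factor $\log^2(k/\varepsilon)$, through a reduction and a low-degree bound. Corollary 7 gives the Hellinger counterpart.

Together, these results indicate that in high dimension the polynomial-time requirement costs a factor of about $k$ in total variation, and no power of $d$ or $1/\varepsilon$.

**Notation.** We write $\varphi$ for the standard Gaussian density in any dimension, and $|\cdot|$ for the Euclidean norm of a vector or tensor. The operator, Frobenius and Lebesgue $L^1$ norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The letter $C$ denotes absolute constants that may change between lines, and $a\lesssim b$ means $a\le Cb$. Tildes hide logarithmic factors.

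## 2 Preliminaries

We first describe the model, and then reduce it to a low-dimensional mixture with a linear correction.

### 2.1 Gaussian Location Mixtures

**Framework.** We make a single assumption.

**Assumption 1.** The samples are independent with density
$$p(x)=\sum_{i=1}^k w_i\,\varphi(x-\mu_i),$$
where $\mu_i\in\mathbb R^d$, $w_i\ge0$ and $\sum_iw_i=1$.

Running times are expected operation counts in real arithmetic. We allow elementary functions, spectral decompositions, and uniform and Gaussian random numbers.

**Splitting a sample.** Let $Y\sim\mathcal N(\theta,vI)$. Draw independent $g_1,\dots,g_m\sim\mathcal N(0,mvI)$ with average $\bar g$. A covariance calculation shows that the vectors $Y+g_j-\bar g$ are independent with law $\mathcal N(\theta,mvI)$. Thus one mixture sample can be *split* into several noisier samples from the same unknown component. This standard device is also called data fission [LDWR23].

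### 2.2 Latent and Residual Coordinates

For $\varepsilon\in(0,1/2]$, set
$$K=k+\lceil\log(1/\varepsilon)\rceil+K_0,\qquad \tau=\varepsilon K^{-20},\qquad R=20\sqrt{\log K},\qquad n=\Big\lceil\frac{k^2d+K^{40}}{\varepsilon^2}\Big\rceil .$$
Here $K_0$ is a large absolute constant, fixed after all other constants in the proofs. In particular, $\tau\ge e^{-2K}$.

Let $r=\min(k,d)$. Let $V\in\mathbb R^{d\times r}$ contain the top right singular vectors of an $n\times d$ matrix of samples, and let $V_\perp$ complete it to an orthonormal basis. We use coordinates $y=V^\top x$ and $u=V_\perp^\top x$, where $u$ is absent if $d\le k$. Define
$$\theta_i=V^\top\mu_i,\qquad P_i(y)=\varphi(y-\theta_i),\qquad p_Y=\sum_iw_iP_i .$$
Call component $i$ *rare* if $w_i<K/n$. Put $b_i=0$ for rare components and $b_i=V_\perp^\top\mu_i$ otherwise.

**Lemma 1.** *Let*
$$p_{\rm lin}(y,u)=\varphi(u)\sum_iw_iP_i(y)\big(1+\langle b_i,u\rangle\big).$$
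*With probability at least $0.97$, we have $\sum_iw_i|b_i|^2\lesssim\varepsilon$ and $\|p-p_{\rm lin}\|_1\lesssim\varepsilon$.*

Discarding the residuals $b_i$ would give only an $O(\sqrt\varepsilon)$ error bound. Keeping them to first order gives $O(\varepsilon)$. This is an $L^1$ version of the observation in [HC26], and it needs no bound on the means.

## 3 Main Results

To estimate $p_{\rm lin}$, we need to represent unknown linear combinations of the $P_i$. Section 3.1 does so given rough locations of the means. Section 3.2 finds these locations and assembles the estimator. Section 3.3 addresses optimality.

### 3.1 Linear Approximation from a Rough Cover

Call component $i$ *heavy* if $w_i\ge\tau$. A *cover* is a set $\mathcal C\subset\mathbb R^r$ of at most $K^2$ points such that every heavy $\theta_i$ is within distance $R$ of $\mathcal C$. Its reference density is
$$q(y)=\frac1{|\mathcal C|}\sum_{c\in\mathcal C}\varphi(y-c).$$
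The next result applies to any $k$-component location mixture $p_Y$ in dimension $r\le k$.

**Proposition 2.** *Given a cover and $K^C/\tau^2$ samples from $p_Y$, one can construct a map $\psi:\mathbb R^r\to\mathbb R^D$ with $D\le K^{12}$ and $|\psi|\le1$. Construction and evaluation take time $\mathrm{poly}(K/\tau)$. With probability at least $1-2K^{-2}$, every heavy component has a vector $\beta_i$ with $|\beta_i|\le K^C/\tau$ and*
$$w_i\,\big\|P_i-q\langle\beta_i,\psi\rangle\big\|_1\le K^{-20}\tau .$$

The construction starts from nested subspaces that approximate tensor powers of the means, as in [LL22, DK25]. Their error bound scales as the inverse fourth root of the sample size. We enlarge them so that only products of two errors remain, which restores the inverse square root. The enlargement is modeled on the tangent space of a tensor train [HRS12].

Orthogonal projection in $L^2(1/q)$ could amplify an $L^1$ error by a power of $1/\varepsilon$. We avoid this with a regularized version of the Lewis-weight iteration of [CP15].

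**Lemma 3 (Stable projection).** *Let $q$ be a density that can be sampled. Let $\psi:\mathbb R^r\to\mathbb R^D$ and $h\ge1$ be evaluable, with $|\psi|\le1$ and $\int qh\le3$. Let $\lambda\in(0,1)$. Using no data and $\mathrm{poly}(D,K,1/\lambda)$ operations, draws and evaluations, one can construct evaluable maps $\omega:\mathbb R^r\to\mathbb R$ and $t:\mathbb R^r\to\mathbb R^D$ with*
$$h\le\omega\le h+\lambda^{-1/2},\qquad |\omega t|\le\lambda^{-1/2}.$$
*Write $\nu=q\omega$ and $\Pi f=\nu\langle t,\int ft\rangle$. With probability at least $1-K^{-2}$,*
$$|t|^2\le2D,\qquad \int\nu\le8,\qquad \int\nu\,tt^\top\preceq I,\qquad \int\nu\,|At|\le3\|A\|_F\tag{1}$$
*for every matrix $A$ with $D$ columns, and*
$$\|f-\Pi f\|_1\le6\sqrt D\,\|f-q\langle\beta,\psi\rangle\|_1+6\sqrt\lambda\,|\beta|\tag{2}$$
*for all $f\in L^1$ and $\beta\in\mathbb R^D$.*

For the features of Proposition 2, we always choose $\lambda=1/\mathrm{poly}(K/\tau)$ so that $6\sqrt\lambda|\beta_i|\le K^{-20}\tau$. Taking $\beta=\beta_i$ or $\beta=0$ in (2) gives
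$$w_i\|P_i-\Pi P_i\|_1\le\begin{cases}K^{-13}\tau,& i\text{ heavy},\\ 6K^6w_i,&\text{otherwise.}\end{cases}\tag{3}$$

### 3.2 Density Estimation in Polynomial Time

**Proposition 4.** *From $K^C/\tau^2$ samples of $p_Y$, a cover can be found in time $\mathrm{poly}(K/\tau)$ with probability at least $0.99$.*

As in [GKL24], we refine the locations from coarse to fine scales by denoising. The difficulty is that a denoiser for $p_Y$ favors components of large weight, and its natural guarantee for weight $\tau$ is a radius of order $\sqrt{\log(1/\tau)}$. In Proposition 2, this radius would cost an extra power of $1/\varepsilon$. We instead build a density that approximately dominates every heavy $P_i$ within a factor $O(k)$, whatever its weight, and denoise under that density.

The estimator has four steps, each using fresh samples.

1. Compute $V$, a cover, and the features $\psi$.
2. Apply Lemma 3 with $h=1$ to obtain $\nu_0,t_0$. From $n$ samples, form $\tilde p=\nu_0\langle t_0,\frac1n\sum_jt_0(Y_j)\rangle$.
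3. Apply Lemma 3 with $h=1+\tilde p_+/q$ to obtain $\nu,t$. From $n$ samples $(Y_j,U_j)$, form
$$\hat v=\frac1n\sum_jt(Y_j),\qquad \hat N=\frac1n\sum_j\mathbf 1\{|U_j|\le2\sqrt n\}\,U_j\,t(Y_j)^\top .$$
4. Let $\hat N_k$ be the rank-$k$ truncated singular value decomposition of $\hat N$. Output
$$\hat f(y,u)=\varphi(u)\,\nu(y)\,\big\langle t(y),\hat v+\hat N_k^\top u\big\rangle_+ .$$

**Theorem 5.** *Suppose Assumption 1 holds. Run with $\varepsilon$ replaced by a sufficiently small constant multiple, the algorithm uses*
$$O\left(\frac{k^2d+(k+\log(1/\varepsilon))^C}{\varepsilon^2}\right)$$
*samples and time $(kd/\varepsilon)^{O(1)}$. With probability at least $0.9$, it satisfies $\|\hat f-p\|_1\le\varepsilon$. On this event, $\hat p=\hat f/\int\hat f$ is within total variation distance $\varepsilon$ of $p$, and one can evaluate $\hat f$ and sample from $\hat p$ in time $(kd/\varepsilon)^{O(1)}$.*

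All exponents are absolute constants. Once $d\ge(k+\log(1/\varepsilon))^C$, the sample size is $O(k^2d/\varepsilon^2)$ with no logarithmic factor.

### 3.3 The Quadratic Dependence on the Number of Components

For a unit vector $v$ and $s>0$, let $Q_v=\frac12\mathcal N(sv,I)+\frac12\mathcal N(-sv,I)$. The *planted problem* with parameters $(w,s)$ is to distinguish two hypotheses.

- $H_0$: the samples are independent from $\mathcal N(0,I_d)$.
- $H_1$: a vector $v$ is drawn uniformly from $\{\pm d^{-1/2}\}^d$, and the samples are then independent from $(1-w)\mathcal N(0,I_d)+wQ_v$.

**Theorem 6.** *Let $k\ge3$ and $\varepsilon\le1/2000$. There are $w\asymp\varepsilon/k$ and $s^2\asymp\log(k/\varepsilon)$ with the following properties.*

*(i) Suppose an algorithm takes $n_0$ samples from any $p$ satisfying Assumption 1 and returns an efficiently evaluable $\hat f\ge0$ such that $\int(\sqrt{\hat f}-\sqrt p)^2\le\varepsilon$ with probability at least $0.9$. Then one call to it and polynomial additional time solve the planted problem from $n_0+\lceil10/w\rceil$ samples, with both error probabilities at most $1/8$.*

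*(ii) Let $F$ be a polynomial of degree at most $\Delta$ in $n_1$ samples. If $\kappa=(2n_1w^2+\Delta)s^4/d<1$, then*
$$\big(\mathbb E_{H_1}F-\mathbb E_{H_0}F\big)^2\le\big((1-\kappa)^{-1/2}-1\big)\operatorname{Var}_{H_0}F .$$

Part (i) covers learners with $L^1$ error $\varepsilon$, because $(\sqrt a-\sqrt b)^2\le|a-b|$. Let $d\to\infty$ with $k/\varepsilon\le d^{O(1)}$. A learner using
$$n_0=o\left(\frac{k^2d}{\varepsilon^2\log^2(k/\varepsilon)}\right)$$
samples would solve a problem on which every polynomial of degree $o(d/\log^2d)$ has vanishing normalized advantage.

The low-degree method [KWB19] predicts that this problem has no polynomial-time solution. That prediction is the hardness hypothesis behind our optimality claims, and we do not prove it. Related gaps are predicted for clustering [BMV+18] and imbalanced sparse mixtures [BB20].

**Corollary 7.** *Under Assumption 1, Hellinger error $\varepsilon$ is attainable with probability $0.9$ in time $(kd/\varepsilon)^{O(1)}$ from $O\big((k^2d+(k+\log(1/\varepsilon))^C)/\varepsilon^4\big)$ samples. For $k\ge3$, small $\varepsilon$ and $k/\varepsilon\le d^{O(1)}$, the hardness hypothesis implies that polynomial-time learners with evaluable output need $\Omega\big(k^2d/(\varepsilon^4\log^2(k/\varepsilon))\big)$ samples.*

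Under this hypothesis, the bounded-means assumption in the Hellinger result of [HC26] cannot be removed, even for three components. Theorem 5 shows that total variation needs no such assumption.

## 4 Discussion

Our bounds match, up to logarithms and conditionally on hardness, when $d$ exceeds a fixed polynomial in $k$ and $\log(1/\varepsilon)$. The degree of this polynomial is large, and we have not tried to optimize it. The best dependence on $k$ in smaller dimensions remains open.

The estimator is improper, since its output need not be a Gaussian mixture. It also uses the known common covariance to split samples. Obtaining the same guarantee for components with different unknown variances would require a substitute for that step.

## A Additional Definitions and Facts

A *tensor train* of width $k$ is a tensor with entries $T_{a_1\dots a_\ell}=G_1(a_1)\cdots G_\ell(a_\ell)$, where each matrix has at most $k$ rows and columns. Tensor products of such tensors again have width at most $k$. The inner product of two tensor trains is computable in polynomial time by summing out one index at a time. We extend inner products bilinearly to complex tensors.

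In a space of dimension at most $k$, the top-$k$ eigenspace means the whole space. We use five standard facts.

**(F1)** Let $\Gamma\succeq0$ have rank at most $k$, and let $\hat\Gamma$ be symmetric with $\|\hat\Gamma-\Gamma\|_{\rm op}\le\eta$. Let $P^\perp$ project onto the orthogonal complement of the top-$k$ eigenspace of $\hat\Gamma$. Weyl's inequality gives $\lambda_{k+1}(\hat\Gamma)\le\eta$, so $\|P^\perp\Gamma P^\perp\|_{\rm op}\le2\eta$. In particular, $\Gamma\succeq w\,vv^\top$ implies $w|P^\perp v|^2\le2\eta$.

**(F2)** If $N$ has rank at most $k$, then $\|\hat N_k-N\|_F\le2\sqrt{2k}\,\|\hat N-N\|_{\rm op}$. Indeed, the difference has rank at most $2k$ and operator norm at most $2\|\hat N-N\|_{\rm op}$.

**(F3)** A standard Gaussian $a\times b$ matrix satisfies $\mathbb E\|G\|_{\rm op}\le\sqrt a+\sqrt b$ and $\mathbb E\|G^\top G-aI\|_{\rm op}\lesssim\sqrt{ab}+b$ [Ver18].

**(F4)** For independent standard Gaussian vectors $g,z$ and a real tensor $T$ of order $\ell$,
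$$\mathbb E\big|\langle T,(g+\mathrm iz)^{\otimes\ell}\rangle\big|^2\le2^\ell\ell!\,|T|^2 .$$
In Wick's formula, only the $\ell!$ pairings of factors with conjugate factors survive. Each contributes at most $2^\ell|T|^2$.

**(F5)** Let $P,\pi$ be distributions on $\mathbb R^r$ with finite second moments, and observe $Z+s^{-1/2}g$ with $g$ standard Gaussian. Let $m_{P,s}$ and $m_{\pi,s}$ be the posterior means of $Z$ under the two priors. The mismatched estimation identity [Ver10] states that
$$\int_0^\infty\mathbb E_{Z\sim P}|m_{P,s}-m_{\pi,s}|^2\,\mathrm ds=2\,\mathrm{KL}(P\|\pi).$$

## B Proof of Auxiliary Lemmas

**Proof of Lemma 1.** We may assume $d>k$. Condition on the component labels and write the data matrix as $X=\Theta+G$, where $G$ is standard Gaussian. Choose a rank-$k$ orthogonal projector $J$ on $\mathbb R^n$, depending only on the labels, with $J\Theta=\Theta$. For $A=\Theta+JG$,
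$$X^\top X=A^\top A+G^\top(I-J)G .$$
By (F3) and Markov's inequality, with probability at least $0.98$,
$$\|G^\top(I-J)G-(n-k)I\|_{\rm op}\lesssim\sqrt{nd},\qquad\|JG\|_F^2\lesssim kd .$$
Apply (F1) to $A^\top A$ and $X^\top X-(n-k)I$. Since $A$ has rank at most $k$, we obtain $\|AV_\perp\|_F^2\lesssim k\sqrt{nd}$. Hence $\|\Theta V_\perp\|_F^2\lesssim k\sqrt{nd}$.

Except with probability $ke^{-K/8}$, each non-rare component occurs at least $nw_i/2$ times. Therefore
$$\sum_iw_i|b_i|^2\lesssim k\sqrt{d/n}\le\varepsilon .$$

The second derivative of $\varphi$ along a unit vector has $L^1$ norm at most $\sqrt2$. Taylor's formula thus gives
$$\|\varphi(\cdot-b)-\varphi\,(1+\langle b,\cdot\rangle)\|_1\le|b|^2$$
for every $b$. Sum this bound over the non-rare components. The rare ones contribute at most $2kK/n\le\varepsilon$. ∎

**Proof of Lemma 3.** For $M\succ0$, define
$$\omega_M=h+\frac{|M^{-1/2}\psi|}{\sqrt D},\qquad\Phi(M)=\mathbb E_q\Big[\frac{\psi\psi^\top}{\omega_M}\Big]+\lambda I .$$
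Let $\delta(M,M')$ be the least $a\ge0$ with $e^{-a}M'\preceq M\preceq e^aM'$. This is a metric. If $M\preceq e^aM'$, then $\omega_M\ge e^{-a/2}\omega_{M'}$, and so $\Phi(M)\preceq e^{a/2}\Phi(M')$. Thus $\Phi$ contracts $\delta$ by a factor $1/2$.

Start from $M_0=I$. Obtain $M_{j+1}$ from $\Phi(M_j)$ by replacing the expectation with an average over fresh draws from $q$. Do this for $0\le j\le j_*=\lceil\log(2/\lambda)\rceil$.

The averaged matrices are positive semidefinite with Frobenius norm at most one, so always $\lambda I\preceq M_j\preceq2I$. By Chebyshev's inequality, $\mathrm{poly}(K/\lambda)$ draws make every error at most $\lambda/100$ in operator norm, with probability at least $1-K^{-2}$. On this event,
$$\delta(M_{j+1},M_j)\le\tfrac12\delta(M_j,M_{j-1})+0.04 .$$
Since $\delta(M_1,M_0)\le\log(2/\lambda)$, the matrices $M=M_{j_*}$ and $M'=M_{j_*+1}$ satisfy $\delta(M,M')\le\log2$. Set
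$$\omega=\omega_M,\qquad t=M'^{-1/2}\psi/\omega .$$
The pointwise bounds on $\omega$ and $\omega t$ follow from $M,M'\succeq\lambda I$. The bound $|t|^2\le2D$ follows from $M'\succeq M/2$.

The matrix $G=\Phi(M)-\lambda I$ satisfies $0\preceq M'-G\preceq2\lambda I$. Consequently,
$$\int\nu\,tt^\top=M'^{-1/2}GM'^{-1/2}\preceq I .$$
Since $(\omega-h)^2/\omega\ge\omega-2h$, we also have
$$\int\nu\le2\int qh+\frac{\operatorname{Tr}(M^{-1}G)}D\le8 .$$
Cauchy–Schwarz now gives the last inequality in (1), and hence $\|\Pi f\|_1\le3\sqrt{2D}\,\|f\|_1$.

Finally, let $f_0=q\langle\beta,\psi\rangle$. Then
$$f_0-\Pi f_0=\nu\,\big\langle t,M'^{-1/2}(M'-G)\beta\big\rangle ,$$
which has $L^1$ norm at most $6\sqrt\lambda|\beta|$. Adding the bound $(1+3\sqrt{2D})\|f-f_0\|_1$ for $(I-\Pi)(f-f_0)$ proves (2). ∎

## C Proof of Main Results

### C.1 Proof of Section 3.1

**Proof of Proposition 2.** Set
$$\rho=27\sqrt{\log K},\qquad L=K^2,\qquad S_j=\sqrt{128(\rho^2+j)} .$$
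Let $H\ge4K^8$ be a power of $K$ to be chosen at the end. Until then, constants $C$ do not depend on $H$.

**Step 1: Localization.** Split each sample into $Y',Y''$, each with covariance $2I$ given the component. Let $J$ be the center nearest to $Y'$, and put $\chi_{ic}=\mathbb P(J=c\mid i)$.

Let $c_*$ be a center nearest to a heavy $\theta_i$. Write $Y'=\theta_i+\sqrt2g$. The event $J=c$ implies
$$2\sqrt2\,\langle g,c-c_*\rangle\ge|\theta_i-c|^2-|\theta_i-c_*|^2 .$$
Using $|c-c_*|\le|\theta_i-c|+|\theta_i-c_*|$, we obtain
$$\chi_{ic}\le\exp\big(-(|\theta_i-c|-R)_+^2/16\big).\tag{4}$$
The centers farther than $\rho$ from $\theta_i$ therefore have total probability at most $K^{2-49/16}\le1/2$. So each heavy component has a *home center* $c$ with
$$|\theta_i-c|\le\rho,\qquad\chi_{ic}\ge1/(2K^2).$$

**Step 2: Nested subspaces.** For each center $c$, we construct spaces $\mathcal V_0=\mathbb R$ and $\mathcal V_j\subseteq\mathcal V_{j-1}\otimes\mathbb R^r$ of dimension at most $k$, for $j\le L$. Each pair $(c,j)$ uses fresh samples.

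Let the columns of $O$ be an orthonormal basis of $\mathcal V_{j-1}\otimes\mathbb R^r$. There are at most $K^2$ of them. Split $Y''-c$ into $\xi_1,\dots,\xi_{2j}$, each with covariance $4jI$, and put
$$\alpha=O^\top(\xi_1\otimes\dots\otimes\xi_j),\qquad\alpha'=O^\top(\xi_{j+1}\otimes\dots\otimes\xi_{2j}).$$
Given component $i$, the variables $J,\alpha,\alpha'$ are independent, and $\mathbb E_i\alpha=O^\top(\theta_i-c)^{\otimes j}$.

For $\xi\sim\mathcal N(a,vI)$, the scalar fourth-moment formula and Minkowski's inequality give $\mathbb E|A\xi|^4\le3(|a|^2+v)^2\|A\|_F^4$. Apply this successively to the $j$ indices of each column of $O$, and use Minkowski's inequality over the columns. This yields
$$\mathbb E_i|\alpha|^4\le K^4\,3^j\big(|\theta_i-c|^2+4j\big)^{2j}.$$
The right side is at most $K^4S_j^{4j}$ when $c$ is the home center of $i$. For every heavy $i$ and every $c$, we also have $\chi_{ic}\mathbb E_i|\alpha|^4\le K^4S_j^{4j}$, by (4) and
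$$\sup_{x\ge0}e^{-x/16}(2R^2+4j+2x)^{2j}\le(2R^2+64j)^{2j}.$$

Components that are not heavy may be arbitrarily far away. To control them, set $\Lambda=S_j^j(H/\tau)^{1/4}$ and $\bar\alpha=\alpha\mathbf 1\{|\alpha|\le\Lambda\}$, and define $\bar\alpha'$ in the same way. Truncating the two factors separately preserves both positivity and the rank bound:
$$\Gamma:=\mathbb E\big[\mathbf 1\{J=c\}\,\bar\alpha\bar\alpha'^\top\big]=\sum_iw_i\chi_{ic}(\mathbb E_i\bar\alpha)(\mathbb E_i\bar\alpha)^\top .$$
The random matrix in this expectation has mean squared Frobenius norm at most
$$K^4S_j^{4j}+k\tau\Lambda^4\le2KH\,S_j^{4j}.$$
Let $\hat\Gamma$ be its symmetrized average over $\lceil2K^9H^3/\tau^2\rceil$ samples. By Chebyshev's inequality,
$$\|\hat\Gamma-\Gamma\|_{\rm op}\le S_j^{2j}\tau/H\tag{5}$$
except with probability $K^{-8}$. Define $\mathcal V_j$ as the image under $O$ of the top-$k$ eigenspace of $\hat\Gamma$. There are at most $K^4$ pairs $(c,j)$, and we condition on (5) for all of them.

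Fix a heavy $i$ with home center $c$, and write $a=\theta_i-c$. By (F1),
$$\operatorname{dist}(O\mathbb E_i\bar\alpha,\mathcal V_j)\le2KS_j^j\sqrt{\tau/(Hw_i)} .$$
The truncation bias is at most $\mathbb E_i|\alpha|^4/\Lambda^3\le K^4S_j^j(\tau/H)^{3/4}$. Put
$$\gamma=2K^4\sqrt{\tau/(Hw_i)}\le1,\qquad e_j=\operatorname{dist}(a^{\otimes j},\mathcal V_j).$$
The distance from $a^{\otimes j}$ to $\mathcal V_{j-1}\otimes\mathbb R^r$ is $|a|e_{j-1}$. Hence $e_j\le\rho e_{j-1}+\gamma S_j^j$, and induction gives
$$e_j\le j\gamma S_j^j .\tag{6}$$

**Step 3: Squaring the error.** Define $\mathcal E_j=\mathcal V_{\lfloor j/2\rfloor}\otimes\mathcal V_{\lceil j/2\rceil}$. Let $\mathcal T_0=\mathbb R$ and
$$\mathcal T_\ell=\sum_{j=1}^\ell\big(\mathcal E_{j-1}\otimes\mathbb R^r\otimes\mathcal E_{\ell-j}+\mathcal E_j\otimes\mathcal E_{\ell-j}\big),\qquad1\le\ell\le L .$$
Then $\dim\mathcal T_\ell\le2\ell K^5$ for $\ell\ge1$.

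Let $A_j$ be the orthogonal projection of $a^{\otimes j}$ onto $\mathcal E_j$. For $j\le\ell$, inequality (6) and $1\le\rho\le S_\ell$ give
$$|a^{\otimes j}-A_j|\le\rho^{\lceil j/2\rceil}e_{\lfloor j/2\rfloor}+\rho^{\lfloor j/2\rfloor}e_{\lceil j/2\rceil}\le\gamma\ell S_\ell^{1/2}(\rho S_\ell)^{j/2}.\tag{7}$$
Set $B_0=1$ and
$$B_\ell=A_\ell+\sum_{j=1}^\ell(A_{j-1}\otimes a-A_j)\otimes A_{\ell-j}\in\mathcal T_\ell .$$
If each $A_{\ell-j}$ is replaced by $a^{\otimes(\ell-j)}$, this expression telescopes to $a^{\otimes\ell}$. Therefore
$$a^{\otimes\ell}-B_\ell=\sum_{j=1}^\ell(A_{j-1}\otimes a-A_j)\otimes\big(a^{\otimes(\ell-j)}-A_{\ell-j}\big).$$
The first factor has norm at most $\rho|a^{\otimes(j-1)}-A_{j-1}|+|a^{\otimes j}-A_j|$. Applying (7) to both factors gives
$$|a^{\otimes\ell}-B_\ell|\le2\gamma^2\ell^3S_\ell(\rho S_\ell)^{\ell/2}.$$
Since $(\rho^2+\ell)^\ell\le\ell!\,e^{\rho^2+\ell}$,
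$$\Big(\sqrt{2^\ell/\ell!}\,(\rho S_\ell)^{\ell/2}\Big)^4\le e^{\rho^2}\frac{(512e\rho^2)^\ell}{\ell!}\le e^{C\rho^2}\le K^C .$$
It follows that
$$\sum_{\ell\le L}\sqrt{2^\ell/\ell!}\;|a^{\otimes\ell}-B_\ell|\le K^C\gamma^2 .\tag{8}$$

**Step 4: From tensors to functions.** Draw a single $z\sim\mathcal N(0,I_r)$. For every center $c$, every $\ell\le L$, and every $T$ in an orthonormal basis of the corresponding $\mathcal T_\ell$, take the real and imaginary parts of
$$\frac{\varphi(y-c)}{q(y)}\cdot\frac{\langle T,(y-c+\mathrm iz)^{\otimes\ell}\rangle}{\sqrt{2^\ell\ell!}} .$$
Let $\psi_0(y)$ list these values. Its dimension satisfies $D\le2K^2(1+K^5L(L+1))\le K^{12}$.

All spanning tensors above are stored as tensor trains of width at most $k$. Their Gram matrices give the orthonormal bases, so construction and evaluation take polynomial time.

For the component fixed in Step 2, put $\zeta=\exp(-|a|^2/2-\mathrm i\langle a,z\rangle)$. For every $z$, we have the exact identity
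$$P_i(y)=\varphi(y-c)\operatorname{Re}\Big[\zeta\sum_{\ell\ge0}\frac{\langle a^{\otimes\ell},(y-c+\mathrm iz)^{\otimes\ell}\rangle}{\ell!}\Big].$$
Replace $a^{\otimes\ell}$ by $B_\ell$ for $\ell\le L$, and drop the remaining terms. The result has the form $q\langle\beta_i^0,\psi_0\rangle$. Since $|\zeta|\le1$, inequality (8) gives
$$|\beta_i^0|\le\sum_{\ell\le L}\sqrt{2^\ell/\ell!}\,|B_\ell|\le K^C .$$
By (F4) and (8),
$$\mathbb E_z\|P_i-q\langle\beta_i^0,\psi_0\rangle\|_1\le K^C\gamma^2+\sum_{\ell>L}\sqrt{2^\ell/\ell!}\,\rho^\ell\le K^C\gamma^2+e^{-K^2}.$$

To bound the features, define
$$\psi=\frac\tau H\,\psi_0\,\mathbf 1\{|\psi_0|\le H/\tau\},\qquad\beta_i=\frac H\tau\beta_i^0 .$$
Since $\varphi(\cdot-c)\le K^2q$, (F4) gives $\mathbb E_z\int q|\psi_0|^2\le K^2D$. The truncation thus adds at most $K^C\tau/H$ to the expected error. Altogether,
$$\mathbb E_z\,w_i\|P_i-q\langle\beta_i,\psi\rangle\|_1\le K^C\tau/H+e^{-K^2}.$$
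Choose $H$ as a fixed power of $K$ that makes the right side at most $K^{-23}\tau$. Markov's inequality and a union bound over the heavy components finish the proof. ∎

### C.2 Proof of Section 3.2

**Proof of Proposition 4.** We first prove a refinement claim. Suppose we have a cover, and can draw pairs that are independent $\mathcal N(\theta_i,I)$ given a common label $i$. We claim that $K^C/\tau^2$ pairs suffice to find $K^2$ points such that every heavy mean is within $R/2$ of one of them, with probability at least $1-1/K$.

**Step 1: Compression to $k$ functions.** Apply Proposition 2, and then Lemma 3 with $h=1$. Write $v_i=\int P_it$, so that $\Pi P_i=\nu\langle t,v_i\rangle$. For a pair $(Y',Y'')$,
$$\mathbb E\,t(Y')t(Y'')^\top=\sum_iw_iv_iv_i^\top .$$
Since $|t|^2\le2D$, a symmetrized average of $K^C/\tau^2$ pairs estimates this matrix within $\tau K^{-28}$, except with probability $K^{-2}$. Let $O$ contain the top $k$ eigenvectors of the estimate. By (F1), (1) and (3), every heavy component satisfies
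$$\|P_i-\nu\langle O^\top t,O^\top v_i\rangle\|_1\le K^{-13}+3\sqrt2K^{-14}\le2K^{-13}.$$

**Step 2: A common envelope.** The features $\psi'=\sqrt\lambda\,\omega O^\top t$ have norm at most one and dimension at most $k$. They represent the preceding approximations with coefficients $O^\top v_i/\sqrt\lambda$.

Apply Lemma 3 to $\psi'$, with $h=1$ and a sufficiently small $\lambda'=1/\mathrm{poly}(K/\tau)$. Denote its output by $\omega',\nu',\Pi'$. For heavy $i$, (1) and (2) give
$$\|P_i-\Pi'P_i\|_1\le K^{-12},\qquad|\Pi'P_i|\le2k\nu' .$$
On $\mathcal B_i=\{P_i>4k\nu'\}$, we have $P_i-\Pi'P_i\ge P_i/2$. Hence $P_i(\mathcal B_i)\le2K^{-12}$.

Let $\pi=\nu'/\int\nu'$. Then $\pi\ge q/8$ everywhere, and
$$P_i\le32k\,\pi\quad\text{outside }\mathcal B_i .\tag{9}$$
Choose a center $c$ within $R$ of $\theta_i$. Everywhere,
$$\log\frac{P_i}\pi\le\log(8K^2)+\log\frac{P_i}{\varphi(\cdot-c)} .$$
Under $P_i$, the last term is Gaussian with mean at most $R^2/2$ and variance at most $R^2$. Using (9) outside $\mathcal B_i$ and Cauchy–Schwarz on $\mathcal B_i$, we find
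$$\mathrm{KL}(P_i\|\pi)\le\log(32k)+CK^{-6}\log K\le2\log K .\tag{10}$$

**Step 3: Denoising.** Draw $s$ uniformly from $[1,2]$, draw $Z\sim\pi$, and let $W=Z+s^{-1/2}g$. Average $K^6$ independent draws from the $\pi$-posterior of $Z$ given $(s,W)$ to obtain $\hat m$. Output the candidate
$$\hat c=(1+s)\hat m-sW .$$
These draws take polynomial time. Indeed, $q$ and its posteriors are explicit Gaussian mixtures, and we can reweight them by $\omega'\in[1,1+\lambda'^{-1/2}]$ through rejection sampling. Moreover,
$$\mathbb E|\hat m-m_{\pi,s}|^2\le K^{-6}\,\mathbb E|Z-W|^2\le K^{-5}.\tag{11}$$

Fix a heavy $i$. If $Z$ were drawn from $P_i$, then (F5), (10) and Markov's inequality would give
$$|m_{\pi,s}-m_{P_i,s}|^2\le8\log K\tag{12}$$
with probability at least $1/2$. By (9), the same event has probability at least $(1/2-2K^{-12})/(32k)\ge1/(100k)$ when $Z\sim\pi$.

Generate $K^2$ independent candidates. Except with probability $ke^{-K/100}$, each heavy $i$ satisfies (12) in some trial. By (11), all trials have $|\hat m-m_{\pi,s}|\le1$, except with probability $K^{-3}$. Since $m_{P_i,s}=(\theta_i+sW)/(1+s)$, the corresponding candidate satisfies
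$$|\hat c-\theta_i|=(1+s)|\hat m-m_{P_i,s}|\le3\big(\sqrt{8\log K}+1\big)\le R/2 .$$
The failure probabilities sum to at most $1/K$, which proves the claim.

**Step 4: Iteration over scales.** Draw $\lceil K/\tau\rceil$ samples from $p_Y$. With probability at least $1-1/K$, every heavy component appears and every sample is within $K$ of its mean. Take a maximal subset with pairwise distances greater than $2K$. It has at most $k$ points and comes within $3K$ of each heavy mean.

Let $\sigma$ be a power of two in $[K,2K)$. Dividing these points by $\sigma$ gives a cover for the means $\theta_i/\sigma$.

Whenever $\sigma\ge2$, we can divide a sample by $\sigma$, add noise to reach covariance $I/2$, and split it into the pair required by the claim. Applying the claim and doubling its output gives a cover for the means $\theta_i/(\sigma/2)$. After at most $\log_2(2K)$ rounds with fresh samples, we reach $\sigma=1$. The total failure probability is below $0.01$. ∎

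**Proof of Theorem 5.** It suffices to prove an $O(\varepsilon)$ error bound. We work on the success events of Lemma 1, Propositions 2 and 4, and the two calls to Lemma 3.

**Step 1: The preliminary estimate.** By (1), (3) and Chebyshev's inequality, with probability at least $0.99$,
$$\|\tilde p-p_Y\|_1\le6K^7\tau+C\sqrt{D/n}\le\frac1{2D}.$$
Thus $h=1+\tilde p_+/q$ satisfies $\int qh\le3$, as Lemma 3 requires. The second call gives $\nu\ge\tilde p_+$, so
$$\int p_Y\,tt^\top\preceq\int\nu\,tt^\top+2D\|\tilde p-p_Y\|_1I\preceq2I .\tag{13}$$

**Step 2: Approximation error.** Let $v_i=\int P_it$, $v=\sum_iw_iv_i$ and $N=\sum_iw_ib_iv_i^\top$. Define
$$\bar f(y,u)=\varphi(u)\nu(y)\langle t(y),v+N^\top u\rangle=\varphi(u)\sum_iw_i\,\Pi P_i(y)\big(1+\langle b_i,u\rangle\big).$$
Using (3), the inequality $\min(w_i,\tau)\le\sqrt{w_i\tau}$, and Lemma 1,
$$\|p_{\rm lin}-\bar f\|_1\le6K^6\sum_i\min(w_i,\tau)(1+|b_i|)\lesssim K^6\big(k\tau+\sqrt{k\tau\varepsilon}\big)\le\varepsilon .$$

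**Step 3: Estimation error.** In the last batch, write $U_j=V_\perp^\top\mu_{i_j}+\xi_j$. The $\xi_j$ are standard Gaussian and independent of the labels and of the $Y_j$. Consider
$$N^\circ=\frac1n\sum_j(b_{i_j}+\xi_j)\,t(Y_j)^\top .$$
The part involving $b_{i_j}$ has mean $N$ and mean squared Frobenius error $O(D/n)$.

For the Gaussian part, let $\hat\Sigma=\frac1n\sum_jt(Y_j)t(Y_j)^\top$. By (13), $\mathbb E\|\hat\Sigma\|_{\rm op}\le2+2D/\sqrt n\le3$. Given the $Y_j$, this part has the law of $n^{-1/2}G\hat\Sigma^{1/2}$, where $G$ is a standard Gaussian $(d-r)\times D$ matrix. Hence (F3) gives
$$\mathbb E\|N^\circ-N\|_{\rm op}\lesssim\sqrt{(d+D)/n}.$$

We next compare $N^\circ$ with $\hat N$. With probability at least $0.98$, all $|\xi_j|\le\sqrt n$ and at most $100kK$ samples have rare labels. Non-rare components satisfy $|b_i|^2\le C\varepsilon n/K\le n$, so their samples are not truncated. Each rare sample changes the average by at most $3\sqrt{2D/n}$. Therefore $\|\hat N-N^\circ\|_{\rm op}\lesssim K^8/\sqrt n$.

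Since $N$ has rank at most $k$, (F2) and Markov's inequality give, outside a further event of probability $0.02$,
$$|\hat v-v|+\|\hat N_k-N\|_F\lesssim\sqrt{\frac{k(d+K^{16})}n}\le\varepsilon .$$
Integrate first in $u$ and then use (1). This shows that the estimate before taking the positive part is within $O(\varepsilon)$ of $\bar f$ in $L^1$. Taking the positive part cannot increase its distance to $p$. With Step 2 and Lemma 1, we obtain $\|\hat f-p\|_1\lesssim\varepsilon$. The failure probabilities sum to at most $0.09+4K^{-2}\le0.1$.

**Step 4: Resources and sampling.** The algorithm uses $3n+K^C/\tau^2$ samples and polynomial time. Normalization at most doubles the $L^1$ error, which gives the total variation claim.

The pointwise bounds of Lemma 3 and $\|\hat N_k\|_{\rm op}\le2\sqrt{2Dn}$ give
$$\hat f(y,u)\le B\,q(y)\varphi(u)(1+|u|^2)$$
for a computable $B=(kd/\varepsilon)^{O(1)}$. The density proportional to $\varphi(u)(1+|u|^2)$ has a uniform direction, and its squared radius is a mixture of two chi-squared laws. Since $\int\hat f\ge1/2$, rejection sampling from this envelope takes expected polynomial time. ∎

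### C.3 Proof of Section 3.3

**Proof of Theorem 6.** Set
$$m=\Big\lfloor\frac{k-1}2\Big\rfloor,\qquad w_0=\frac{1000\varepsilon}m,\qquad w=\frac{w_0}{1-(m-1)w_0},\qquad T=\frac{1000}w .$$
Then $w_0\le w\le\min(2w_0,1/2)$. Let $s$ be the positive solution of $s^2/2-3s=\log(8T/w_0)$, so that $s^2\asymp\log(k/\varepsilon)$.

**Step 1: The reduction.** Draw independent $v_2,\dots,v_m$ uniformly from $\{\pm d^{-1/2}\}^d$. Independently replace each of the first $n_0$ inputs, with probability $(m-1)w_0$, by a draw from $Q_{v_j}$ for a uniform $j\in\{2,\dots,m\}$. Run the learner, and set $\mathcal S=\{\hat f\ge T\varphi\}$. Declare $H_1$ if any of the remaining $\lceil10/w\rceil$ inputs lies in $\mathcal S$.

Under either hypothesis, the learner receives a mixture with at most $k$ components. When it succeeds, $\int\hat f\le(1+\sqrt\varepsilon)^2\le2$, and so $\int_{\mathcal S}\varphi\le2/T$. The error under $H_0$ is therefore at most $0.1+(11/w)(2/T)<1/8$.

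Under $H_1$, denote the planted direction by $v_1$. The learner's input distribution is
$$p=(1-mw_0)\varphi+w_0\sum_{j=1}^mQ_{v_j}.$$
Let $\mathcal A=\{p\ge4T\varphi\}$. For a draw from $Q_{v_j}$, the ratio $p/\varphi$ is at least $(w_0/2)e^{s^2/2+sg}$, with $g$ standard normal. Our choice of $s$ gives $Q_{v_j}(\mathcal A^c)\le\mathbb P(g<-3)\le0.002$.

On $\mathcal A\setminus\mathcal S$, we have $(\sqrt p-\sqrt{\hat f})^2\ge p/4$. Success of the learner thus implies
$$\frac1m\sum_jQ_{v_j}(\mathcal S^c)\le0.002+\frac{4\varepsilon}{mw_0}=0.006 .$$
The law of the learner's input is symmetric in the independent directions $v_1,\dots,v_m$. Hence $\mathbb E[Q_{v_1}(\mathcal S^c)\mathbf 1_{\rm success}]\le0.006$, and $Q_{v_1}(\mathcal S)\ge1/2$ with probability at least $0.888$. In that case, the remaining inputs all miss $\mathcal S$ with probability at most $e^{-5}$. The error under $H_1$ is at most $0.112+e^{-5}<1/8$.

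**Step 2: The low-degree bound.** Let $\mathcal L$ be the likelihood ratio of $H_1$ to $H_0$. Let $\mathcal L^{\le\Delta}$ be its projection in $L^2(H_0)$ onto polynomials of degree at most $\Delta$. By Cauchy–Schwarz, it suffices to prove $\|\mathcal L^{\le\Delta}\|^2\le(1-\kappa)^{-1/2}$.

The degree-$\ell$ Hermite parts of the likelihood ratios of $\mathcal N(a,I)$ and $\mathcal N(a',I)$ have inner product $\langle a,a'\rangle^\ell/\ell!$ (see [KWB19]). Apply this in $\mathbb R^{n_1d}$, and average over the labels and signs. For independent directions $v,v'$, put $x=s^2\langle v,v'\rangle$. Then $\|\mathcal L^{\le\Delta}\|^2$ is the expected sum of the coefficients of degree at most $\Delta$ in
$$G_x(z)=\big(1+w^2(\cosh(zx)-1)\big)^{n_1}.$$
These coefficients are nonnegative. If $|x|\le1$, their sum is at most $G_x(1)\le e^{n_1w^2x^2}$. If $|x|>1$, it is at most
$$|x|^\Delta G_x(1/|x|)\le e^{\Delta x^2/2+n_1w^2}.$$
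In both cases, it is at most $\exp\big(\tfrac\kappa2d\langle v,v'\rangle^2\big)$. The variable $\sqrt d\langle v,v'\rangle$ is a normalized Rademacher sum, whose even moments are at most those of a standard Gaussian. Taking expectations gives $(1-\kappa)^{-1/2}$. ∎

**Proof of Corollary 7.** The squared Hellinger distance $\int(\sqrt{\hat p}-\sqrt p)^2$ is at most twice the total variation distance. Apply Theorem 5 with accuracy $\varepsilon^2/2$ for the upper bound, and Theorem 6 with accuracy $\varepsilon^2$ for the lower bound. ∎
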